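# The Minimax Error of Training Support Vector Machines in One Map-and-Reduce Round, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging independent runs of stochastic gradient descent (SGD) raises the confidence of a solution, but may leave its accuracy at that of one run. We determine, up to logarithmic factors, the best worst-case excess objective value that *any* map and reduce functions can achieve for the linear support vector machine. The answer is an explicit formula in the number of machines $M$, the number of examples per machine $T$, the dimension $d$, the regularization $\lambda\in[0,1/8]$, and the total number of bits sent $B$. With $N=MT$, we assume examples in the unit ball, $d\ge 32+2\log_2N$, and $B$ at least of order $d\log(dN)$. Models lie in a ball of radius 3, a constraint that can be dropped when $\lambda\ge T^{-1/2}$.

Up to logarithms, no procedure improves on a single machine until $B$ exceeds $d\min\{T,\sqrt{dT}\}$. When $\lambda\ge T^{-1/2}$ and $M$ exceeds both $T/d$ and a fixed power of $\log N$, the centralized error $1/(\lambda N)$ requires about $dN$ bits, the size of the whole data set. Wherever the trivial procedures are suboptimal, the optimal rate is attained by ordinary SGD runs with a new reduce function.

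## 1 Introduction

A convenient way to train on a large data set is to partition it, run SGD on each part without communication, and combine the outcomes once [19]. Lee and Bockermann [11] applied this scheme to support vector machines (SVMs), so that the work of every run would be put to use. They proved that the number of runs controls the confidence of the averaged solution. Their accuracy guarantee remains of the order of one run, and their experiments showed only small gains in accuracy from additional runs.

This leaves open whether the limitation comes from SGD, from averaging, or from the independence of the runs. We answer this question by allowing arbitrary map and reduce functions and charging only for the bits that pass between them. We then find the optimal error up to logarithmic factors, with no restriction on the number of machines relative to the length of the runs.

Throughout, $\|\cdot\|$ is the Euclidean norm, $(z)_+=\max\{z,0\}$, and $1/0=\infty$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

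### 1.1 Error of a Single Run

We multiply each feature vector by its label, so an example is a vector $x\in\mathbb R^d$. Examples are drawn independently from an unknown distribution $P$ on the unit ball. The SVM problem is

$$\min_{w\in\mathcal W} f(w):=\mathbb E[F(w;x)],\qquad F(w;x):=\frac\lambda2\|w\|^2+(1-\langle x,w\rangle)_+ . \tag{1}$$

Let $w^*$ be a minimizer. Unlike in [11], any intercept is one of the regularized coordinates. All our results make the following assumption.

**Assumption.** *Either $\mathcal W=\{w:\|w\|\le3\}$ and $0\le\lambda\le1/8$, or $\mathcal W=\mathbb R^d$ and $T^{-1/2}\le\lambda\le1/8$.*

The usual error rate for $m$ examples on one machine is

$$\Delta_m:=\min\Big\{\frac1{\sqrt m},\ \frac1{\lambda m}\Big\}.$$

An SGD run on $x_1,\dots,x_T$ starts from $w_1=0$ and sets

$$w_{t+1}:=\Pi_{\mathcal W}\big(w_t-\eta_t(\lambda w_t-s_tx_t)\big),\qquad s_t:=\mathbf 1\{\langle x_t,w_t\rangle<1\}. \tag{2}$$

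Here $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$. We take $\eta_t=1/(\lambda t)$ if $\lambda\ge T^{-1/2}$, and $\eta_t=3/\sqrt t$ otherwise. Each step defines a lower model of the loss,

$$\ell_t(w):=\frac\lambda2\|w\|^2+s_t(1-\langle x_t,w\rangle)\le F(w;x_t),$$

with equality at $w_t$.

The update (2) is online gradient descent on these models. Its gradients have norm at most 2, because $\lambda\|w_t\|\le1$ (by induction when $\mathcal W=\mathbb R^d$). The standard regret bounds are then $2(1+\ln T)/\lambda$ for the first steplength [7] and $18\sqrt T$ for the second [18]. Hence, for every realization of the data,

$$\frac1T\sum_{t=1}^T\big(F(w_t;x_t)-\ell_t(w)\big)\le18(1+\ln T)\Delta_T\qquad\text{for all }w\in\mathcal W. \tag{3}$$

Taking $w=w^*$ and expectations shows that the averaged iterate has expected error at most $18(1+\ln T)\Delta_T$.

### 1.2 Error of the Best Aggregate

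There are $M$ machines with $T$ examples each, and $N=MT$. In a *one-round procedure with budget $B$*, machine $i$ maps its examples to a string of a prescribed length $B_i\ge0$, where $\sum_iB_i\le B$. A reducer maps the strings to a point $\hat w\in\mathcal W$. All parties have unlimited computation and may use shared and private randomness. The minimax error is

$$\mathcal E:=\inf_{\text{procedures}}\ \sup_P\ \mathbb E[f(\hat w)-f(w^*)].$$

We measure the budget in vectors by writing $n:=B/d$, and define

$$\psi(a):=\min\{a^{1/2},\,a^{2/3}\lambda^{-1/3}\},\qquad 
\Psi:=\min\Big\{\Delta_T,\ \Delta_n,\ \psi\Big(\frac{\sqrt d\,\Delta_T}{n}\Big)\Big\}.$$

Let $B_0:=d\lceil\log_2(6dN^3+1)\rceil+1$, which will be the cost of one rounded vector.

**Theorem 1** (Minimax Error of One Round)**.** *For all $M,T\ge1$, $d\ge32+2\log_2N$ and $B\ge2B_0$,*

$$c\Big(\Delta_N+\frac{\Psi}{\ln^{13}(2N)}\Big)\ \le\ \mathcal E\ \le\ C\ln^3(2dN)\,(\Delta_N+\Psi).$$

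The upper bound is proved in Appendices A and B, and the lower bound in Appendix C. The first two terms in $\Psi$ correspond to using one machine and to forwarding raw examples. The third corresponds to the procedure of Section 2.

In the two main regimes, $\Delta_N+\Psi$ is within a factor 2 of the error rate of one machine with $N_{\rm eff}$ examples:

| Regularization | Error rate | $N_{\rm eff}$ |
|---|---|---|
| $\lambda\le N^{-1/2}$ | $1/\sqrt{N_{\rm eff}}$ | $\min\{N,\ \max\{T,\ n,\ n\sqrt{T/d}\}\}$ |
| $\lambda\ge T^{-1/2}$ | $1/(\lambda N_{\rm eff})$ | $\min\{N,\ \max\{T,\ n,\ (nT)^{2/3}d^{-1/3}\}\}$ |

The formula has two thresholds, which are verified in Appendix D.

**Corollary 1** (Budgets for No Gain and for Full Gain)**.** *In the setting of Theorem 1, let*

$$n_0:=\min\{T,\sqrt{dT}\},\qquad n_1:=\min\{N,\sqrt{dN}\,\Delta_T/\Delta_N\}.$$

1. *If $n\le n_0$, then $\mathcal E\ge c\Delta_T/\ln^{13}(2N)$.*
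2. *If $n\le n_1$, then $\mathcal E\ge c\Delta_N\min\{\sqrt M,\sqrt{n_1/n}\}/\ln^{13}(2N)$.*
3. *If $n\ge n_1$, then $\mathcal E\le C\Delta_N\ln^3(2dN)$.*

Earlier analyses of one-shot averaging obtain the centralized rate under smoothness assumptions and a bound on $M$ [17]. Shamir, Srebro and Zhang [15] show that averaging local minimizers can fail to improve on one machine. Theorem 1 applies to every aggregation rule.

The closest minimax result is that of Salehkaleybar, Sharifnassab and Golestani [14]. For general smooth convex losses with a strongly convex mean, they find the optimal parameter error $T^{-1/2}B^{-1/d}+N^{-1/2}$, up to logarithmic and dimension-dependent factors. That loss class does not include the hinge loss, and their upper bound gives no polynomial gain in our range of dimensions. For SVMs we find exponents that do not depend on $d$.

Other lower bounds concern different settings. Arjevani and Shamir [2] prove a one-round bound of order $d^2$ bits for related quadratics. Dagan and Feldman [5] treat linear models with one example per machine and very short messages. Andoni et al. [1] study the space needed for SVMs on worst-case streams.

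## 2 A Map-and-Reduce Procedure

### 2.1 The Map Function

Fix an integer $k\ge1$. Machine $i$ draws $k$ times independently and uniformly from $\{1,\dots,T\}$, and then performs the run (2). It emits the pair $(x_t^i,s_t^i)$ at each drawn time. At the end it emits the vector

$$G_i:=\sum_{t=1}^Ts_t^ix_t^i .$$

The run itself is unchanged and makes a single pass over the data.

### 2.2 The Reduce Function

Index the $N$ examples by $j=(i,t)$. Define the *residual* of example $j$ by

$$r_j(w):=F(w;x_j)-\ell_j(w)=(1-\langle x_j,w\rangle)_+-s_j(1-\langle x_j,w\rangle).$$

This is a nonnegative, convex, 1-Lipschitz function of $\langle x_j,w\rangle$. Let $\mathcal S$ be the multiset of the $Mk$ emitted indices. The reducer returns

$$\hat w\in\arg\min_{w\in\mathcal W}\ \tilde f(w),\qquad 
\tilde f(w):=\frac\lambda2\|w\|^2-\frac1N\sum_{i=1}^M\langle G_i,w\rangle+\frac1{Mk}\sum_{j\in\mathcal S}r_j(w). \tag{4}$$

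When $\mathcal W=\mathbb R^d$, we have $G_i=\lambda T\,w^i_{T+1}$. The first two terms of (4) then equal $\frac\lambda2\|w-w^\circ\|^2$ up to a constant, where $w^\circ$ is the average of the final iterates. So the reducer takes one proximal step from the one-shot average, using the sampled residuals.

**Theorem 2** (Confidence of the Corrected Aggregate)**.** *There is an absolute constant $C_0$ with the following property. For $\beta\in(0,1)$, let*

$$L:=\ln\frac{8dN}{1-\beta},\qquad \epsilon:=C_0\,\psi\Big(\frac{L^2\sqrt d\,\Delta_T}{Mk}\Big).$$

*If $\epsilon\le\Delta_T$, then with probability at least $\beta$,*

$$f(\hat w)-f(w^*)\le2\epsilon+CL\Delta_N .$$

The proof is in Appendix A. Its main point is that the regret bound (3) forces the residuals to have mean of order at most $L\Delta_T$ at every nearly optimal $w$. Because they are nonnegative, a small mean also gives a small variance. The accuracy of the runs therefore reduces the number of examples that the reducer needs.

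Several ingredients have precedents. Lower models accumulated along a subgradient run appear in [13]. Gradient-corrected surrogate losses are used in [9, 15], where the machines first agree on a common point; here each example has its own linearization point. Cascade SVMs [6] forward selected examples, and [8] sparsifies sums of Bregman residuals within an iterative solver.

## 3 Discussion

Suppose that each machine sends one model vector, as in [11, 19]. By Corollary 1, up to about $\min\{T,\sqrt{dT}\}$ machines give at most a polylogarithmic worst-case gain in accuracy. This holds for any local algorithm and any reduce function.

The threshold $n_1$ for the centralized rate depends on the regularization. It amounts to $\min\{T,\sqrt{dT}\}$ vectors per machine when $\lambda\le N^{-1/2}$, and to $\min\{T,\sqrt{dN}\}$ vectors when $\lambda\ge T^{-1/2}$. The latter is the entire partition once $M\ge T/d$. By comparison, handing one SGD run from machine to machine attains $\Delta_N$, up to a logarithm, with a constant number of vectors per machine. The extra communication is thus a cost of making the runs independent.

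The lower bound builds a large table into the hinge losses. A short key, encoded by weak biases in the data, determines which part of the table matters at the optimum. This follows the observation in [14] that machines may have to describe gradients throughout the region in which they cannot locate the solution. The table uses a Fourier encoding in the spirit of [1, 12].

The machines may all know the table, and together they may learn the key. We handle this with a coupling under which each machine's data takes fewer than two values, in expectation, as the key ranges over all its possibilities. We can then list every message that could be sent, a device from simultaneous-message complexity [3]. The list has expected length at most $2B$ and does not depend on the key.

These are worst-case statements about the objective (1). They do not bound classification error from below or predict performance on particular data sets. We have not optimized the logarithmic factors.

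## A Confidence Bound for the Corrected Aggregate

We prove Theorem 2. Let $f_N(w):=\frac1N\sum_jF(w;x_j)$, and let $w^\dagger$ minimize $f_N$ over $\mathcal W$. Besides standard concentration inequalities, we use two published facts.

**Generalization.** With probability at least $1-e^{-L}$, all $w\in\mathcal W$ satisfy

$$f(w)-f(w^*)\le2\big(f_N(w)-f_N(w^\dagger)\big)+CL\Delta_N. \tag{5}$$

For $\lambda\ge N^{-1/2}$ this is [16, Theorem 1]. For smaller $\lambda$ the domain is the ball, and (5) follows from the Rademacher bound for Lipschitz losses of linear predictors [4].

**Dual Sudakov inequality** [10, Section 3.3]. Let $|\cdot|$ be a seminorm on $\mathbb R^d$ and $\mathbf g$ a standard Gaussian vector. Any subset of the Euclidean unit ball that is $\delta$-separated in $|\cdot|$ has log-cardinality at most $C(\mathbb E|\mathbf g|/\delta)^2$.

*Proof.* **Step 1: the mean residual is small.** Order the examples machine by machine, and let $X_j:=F(w^*;x_j)-F(w_j;x_j)$. Given the past, $X_j$ lies in an interval of length $2\|w_j-w^*\|$. Its conditional mean is

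$$f(w^*)-f(w_j)\le-\tfrac\lambda2\|w_j-w^*\|^2 .$$

If $\lambda\ge N^{-1/2}$, Hoeffding's lemma gives $\mathbb E\exp(\lambda\sum_jX_j)\le1$, and we apply Markov's inequality. Otherwise $\|w_j-w^*\|\le6$, and we apply the Azuma–Hoeffding inequality. In both cases, with probability at least $1-e^{-L}$,

$$f_N(w^\dagger)\le f_N(w^*)\le\frac1N\sum_jF(w_j;x_j)+9L\Delta_N .$$

Fix data for which this holds, and put $Q(w):=\frac1N\sum_jr_j(w)$. Averaging (3) over the machines gives

$$Q(w)=f_N(w)-\frac1N\sum_j\ell_j(w)\le f_N(w)-f_N(w^\dagger)+27L\Delta_T .$$

Let $\mathcal K:=\{w\in\mathcal W:f_N(w)\le f_N(w^\dagger)+\epsilon\}$. Since $\epsilon\le\Delta_T$,

$$Q(w)\le\Gamma:=28L\Delta_T\qquad\text{for all }w\in\mathcal K. \tag{6}$$

Every point of $\mathcal K$ is within distance $\rho:=\min\{6,\sqrt{2\epsilon/\lambda}\}$ of $w^\dagger$. This follows from strong convexity and the diameter of the ball. For $\mathcal W=\mathbb R^d$, note that $2\epsilon/\lambda\le2/(\lambda^2T)\le2$.

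**Step 2: sampling preserves the residuals on $\mathcal K$.** Only the sampled times are now random. Define

$$U(w):=\frac1{Mk}\sum_{j\in\mathcal S}r_j(w)-Q(w),\qquad |v|_X:=\max_j|\langle x_j,v\rangle|\le\|v\|.$$

Then $\mathbb EU(w)=0$, and $\tilde f=f_N+U$ up to an additive constant.

Let $w,w'\in\mathcal K$ with $|w-w'|_X\le\delta$. Each $|r_j(w)-r_j(w')|$ is at most $\delta$. Nonnegativity and (6) give

$$\frac1N\sum_j\big(r_j(w)-r_j(w')\big)^2\le\delta\big(Q(w)+Q(w')\big)\le2\delta\Gamma .$$

The $Mk$ draws are independent. By Bernstein's inequality, with probability at least $1-2e^{-h}$,

$$|U(w)-U(w')|\le C\Big(\sqrt{\frac{\delta\Gamma h}{Mk}}+\frac{\delta h}{Mk}\Big). \tag{7}$$

Set $\delta_l:=2^{-l}\rho$ and $\mathcal N_0:=\{w^\dagger\}$. For $l\ge1$, let $\mathcal N_l$ be a maximal $\delta_l$-separated subset of $\mathcal K$ in $|\cdot|_X$. The volume bound gives $\ln|\mathcal N_l|\le2dl$. Since $\mathbb E|\mathbf g|_X\le\sqrt{2\ln(2N)}$, the dual Sudakov inequality gives $\ln|\mathcal N_l|\le C4^lL$. Hence

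$$h_l:=\ln|\mathcal N_l|+\ln|\mathcal N_{l-1}|+l+L\le C\min\{4^lL,\ dl+L\}.$$

Use the first bound for $l\le l_0:=\lceil\log_2\sqrt d\,\rceil$ and the second for $l>l_0$. As $l_0+1\le CL$, summing the two series yields

$$\sum_{l\ge1}\sqrt{\delta_lh_l}\le C\sqrt{\rho\sqrt d\,L},\qquad\text{and therefore}\qquad\sum_{l\ge1}\delta_lh_l\le C\rho\sqrt d\,L .$$

Apply (7) with $h=h_l$ to all pairs in $\mathcal N_l\times\mathcal N_{l-1}$ at distance at most $3\delta_l$. The total failure probability is at most $\sum_l2e^{-l-L}\le2e^{-L}$.

For $w\in\mathcal K$, its nearest points in consecutive nets form such pairs. Also, $U$ is continuous in $|\cdot|_X$. Summing the increments gives

$$\sup_{w\in\mathcal K}|U(w)-U(w^\dagger)|\le C\Big(\sqrt{\rho a}+\frac{\rho a}{\Gamma}\Big),\qquad a:=\frac{L^2\sqrt d\,\Delta_T}{Mk}. \tag{8}$$

The definition of $\psi$ implies $\psi(a)^2=a\min\{1,\sqrt{\psi(a)/\lambda}\}$. With $\epsilon=C_0\psi(a)$ and $C_0\ge1$, this gives $\rho a\le6C_0^{-3/2}\epsilon^2$. Since $\epsilon\le\Gamma$, the right side of (8) is at most $\epsilon/2$ when $C_0$ is large enough.

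**Step 3: conclusion.** Suppose that $\hat w\notin\mathcal K$. Then some $w$ on the segment from $w^\dagger$ to $\hat w$ satisfies $f_N(w)=f_N(w^\dagger)+\epsilon$. Step 2 gives $\tilde f(w)\ge\tilde f(w^\dagger)+\epsilon/2$. But $\tilde f$ is convex and minimized at $\hat w$, so $\tilde f(w)\le\tilde f(w^\dagger)$, a contradiction.

Thus $\hat w\in\mathcal K$, and (5) gives the claim. The total failure probability is at most $4e^{-L}\le1-\beta$. □

## B Upper Bound for a Budget in Bits

We deduce the upper bound of Theorem 1. Write $\Lambda:=\ln(2dN)$.

*Proof.* Before doing anything else, the machines round each coordinate of each example toward zero to a multiple of $1/(dN^2)$. The examples remain independent and in the unit ball, and each moves by at most $N^{-2}$.

All outputs and minimizers below have norm at most $3\sqrt N$. For $\mathcal W=\mathbb R^d$, this holds because SGD iterates have norm at most $1/\lambda$, and each objective is $\frac\lambda2\|w\|^2$ plus a convex 2-Lipschitz function. Rounding therefore changes the error by at most $6/N\le6\Delta_N$, and the error is always at most $C\sqrt N$.

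A pair $(x_t,s_t)$ or a sum $G_i$ can now be sent exactly in $B_0$ bits. Let $n':=\lfloor B/(2B_0)\rfloor\ge1$, so that $n/(C\Lambda)\le n'\le n$. We use the best of three procedures.

(a) One machine sends its averaged iterate, rounded in the same way. This takes $B_0$ bits, and by (3) the expected error is at most $C\Lambda\Delta_T$.

(b) If $n'\ge T$, the machines forward $\min\{n',N\}$ examples and the reducer runs SGD on them. The expected error is at most

$$C\Lambda(\Delta_N+\Delta_{n'})\le C\Lambda^2(\Delta_N+\Delta_n).$$

If $n'<T$, procedure (a) already satisfies this bound.

(c) We apply Section 2 to $M':=\min\{M,n'\}$ machines, with $k:=\lfloor n'/M'\rfloor$ and $1-\beta=1/(2N^2)$. At most $2n'$ vectors are sent, and $M'k\ge n'/2$. Put $a:=\sqrt d\,\Delta_T/n$. Since $\psi(za)\le z^{2/3}\psi(a)$ for $z\ge1$, the quantity $\epsilon$ of Theorem 2 is at most $C\Lambda^2\psi(a)$.

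If $\epsilon>\Delta_T$, procedure (a) has expected error at most $C\Lambda^3\psi(a)$. Otherwise Theorem 2 bounds the expected error by $2\epsilon+C\Lambda\Delta_{M'T}$.

If $M'=M$, the last term is $C\Lambda\Delta_N$. If $M'=n'$, we use $\Delta_m\le\psi(1/m)$ and $\Delta_T\ge1/T$ to get

$$\Delta_{n'T}\le\psi(\sqrt d\,\Delta_T/n')\le C\Lambda\psi(a).$$

In every case we attain $C\Lambda^3(\Delta_N+\psi(a))$. Together with (a) and (b), this proves the bound. □

## C Lower Bound for Every Aggregate

We prove the lower bound of Theorem 1 by drawing $P$ at random. Steps 1–5 give the term involving $\Psi$ when $\Psi\ge\Delta_N$. Step 6 gives $\mathcal E\ge c\Delta_N$, which also covers the case $\Psi<\Delta_N$.

*Proof.* **Step 1: parameters.** Define $g>0$ by $\Psi=\min\{g,g^2/\lambda\}$, and let

$$\rho_0:=\Psi/g=\min\{1,g/\lambda\}=\min\{1,\sqrt{\Psi/\lambda}\}.$$

An inequality $\Psi\le\psi(a)$ implies $\Psi^2\le a\rho_0$. The definition of $\Psi$ and the assumption $\Psi\ge\Delta_N$ therefore give

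$$N^{-1/2}\le g\le T^{-1/2},\qquad ng^2\le1,\qquad \rho_0g\le\Delta_T,\qquad \rho_0ng^2\le\sqrt d\,\Delta_T. \tag{9}$$

Let $m$ be the smallest positive odd integer with $2^{m/2}\ge ng$. Then $2^{m/2}\le2\max\{1,ng\}\le2/g$. Let $r$ be the smallest integer with

$$q:=2^{-r-m/2}\le2^{-13}g .$$

Then $r\ge1$ and $q>2^{-14}g$. Put $K:=r+m$ and $p:=2^{-r}$. From $2^K=2^{m/2}/q$, $p=2^{m/2}q$ and (9), we obtain

$$2^{13}n\le2^K\le2^{15}N,\qquad \rho_0q\le\Delta_T,\qquad \rho_0p\le\sqrt d\,\Delta_T. \tag{10}$$

The assumption on $d$ now gives $d':=d-K-1\ge d/2$. Define

$$\kappa:=\frac1{3K\sqrt T},\qquad \phi:=\frac{\kappa}{32K},\qquad R:=\frac{\sqrt T\Delta_T}{192K^2},\qquad \omega:=2^{-17}K^{-6},$$

$$c_m:=2^{-m}\binom{m-1}{(m-1)/2}\ge\frac1{4\sqrt m},\qquad \gamma:=\frac{\omega c_mq}{16},$$

$$\rho:=\min\Big\{1,\frac\gamma{2\lambda}\Big\},\qquad \alpha:=\frac{\omega\rho}{R}\Big(2^{-m/2}+\frac{4K}{\sqrt{d'}}\Big).$$

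We have $cK^{-13/2}g\le\gamma\le g$ and $\rho\le\rho_0\le\sqrt T\Delta_T\le1$. It follows that $\alpha\le960K^3\omega$. By (10), also $p\alpha\le7K\omega\Delta_T/R=1344K^3\omega/\sqrt T$. Consequently,

$$\lambda R\le\frac\phi2,\qquad \alpha\le\frac1{2K^2},\qquad p\alpha K\le\phi,\qquad \rho\gamma\ge cK^{-13}\Psi. \tag{11}$$

**Step 2: the distributions.** Write $w=(b,u,v)\in\mathbb R\times\mathbb R^K\times\mathbb R^{d'}$. Suppose that $|\tau|\le1/4$ and $\|x'\|,\|x''\|\le1/2$. The example

$$x=\big((1-\tau)/2,\,-x',\,-x''\big)$$

lies in the unit ball. At $b=2$ its hinge loss is the positive part of $\tau+\langle x',u\rangle+\langle x'',v\rangle$. We call this affine function the *profile* of the example.

Draw a uniform key $\sigma=(\sigma',\sigma'')\in\{\pm1\}^r\times\{\pm1\}^m$. Independently, draw a table $Z$ of independent uniform vectors $Z_{a,A}\in\{\pm1\}^{d'}$, indexed by $a\in\{\pm1\}^r$ and $A\subseteq\{1,\dots,m\}$. Given $(\sigma,Z)$, the distribution $P$ is the following mixture.

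- With probability $3/4$, $x=(1/2,0,0)$.
- With probability $1/8$, $x=(-1,0,0)$.
- With probability $1/16$, we draw a *key example*. Choose $l\in\{1,\dots,K\}$ uniformly, and a sign $\xi$ with mean $\kappa\sigma_l$. The profile is $(R-\xi u_l)/2$.
- With probability $1/16$, we draw a *table example*. Choose $a$, $A$ and $\zeta\in\{\pm1\}^m$ independently and uniformly. The profile is

$$\alpha S(u)+\frac{\omega\,\pi(\zeta)}{\sqrt{d'}}\langle Z_{a,A},v\rangle,$$

where $\pi(\zeta):=(-1)^{(m-1)/2}\prod_l\zeta_l$ and

$$S(u):=m\sum_{l=1}^r(a_lu_l-R)+\sum_{l\in A}\zeta_lu_{r+l}+R\sum_{l\in\{1,\dots,m\}\setminus A}\zeta_l .$$

The coefficients of $S$ are at most $K$ in absolute value, and $|S(0)|\le RK^2$. By (11), all these profiles satisfy the required bounds.

If $a\ne\sigma'$, then $S(R\sigma)\le-2mR+mR\le-R$. If $a=\sigma'$, then $S(R\sigma)$ is an odd multiple of $R$. Thus in all cases

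$$|S(R\sigma)|\ge R. \tag{12}$$

**Step 3: a subgradient at $w^{(0)}:=(2,R\sigma,0)$.** By (12), the table losses are differentiable at $w^{(0)}$. They are active only when $a=\sigma'$.

Consider first the coordinate $u_l$. The table examples contribute at most $p\alpha K/16\le\phi/16$ in absolute value, and the regularizer contributes at most $\phi/2$. Key examples with index $l$ are active when $\xi=-\sigma_l$ and are at their kink when $\xi=\sigma_l$. Choosing the multiplier $s\in[0,1]$ at this kink gives the contribution

$$\frac{\sigma_l}{64K}\big((1-\kappa)-s(1+\kappa)\big).$$

Since $\kappa\le1/3$, these values cover $[-\phi,\phi]$. So we can make every $u$-component of the subgradient zero.

Next consider $b$. The key and table examples contribute a number in $[-5/64,0]$. The example $(-1,0,0)$ contributes $1/8$, and the regularizer contributes $2\lambda\le1/4$. The sum lies in $[0,3/8]$. The example $(1/2,0,0)$ is at its kink and can contribute any number in $[-3/8,0]$. So the $b$-component can be made zero too.

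Finally, consider $v$. We have

$$\mathbb E\Big[\pi(\zeta)\,\mathbf 1\Big\{\sum_l\zeta_l>0\Big\}\Big]=c_m .$$

Indeed, averaging over $\zeta_m$ gives $1/2$ if the other signs sum to zero, and gives $0$ otherwise. Substituting $\zeta_l\sigma''_l$ for $\zeta_l$ when $l\in A$ shows that the $v$-component is

$$\theta:=\frac{\gamma}{\sqrt{d'}}\,Y,\qquad Y:=2^{-m/2}\sum_A\Big(\prod_{l\in A}\sigma''_l\Big)Z_{\sigma',A}. \tag{13}$$

Hence $(0,0,\theta)\in\partial f(w^{(0)})$. By strong convexity, every $w=(b,u,v)$ satisfies

$$f(w)-f(w^{(0)})\ge\langle\theta,v\rangle+\frac\lambda2\|v\|^2. \tag{14}$$

**Step 4: a better point.** Let $v^{(1)}:=-\rho\,\mathrm{sign}(Y)/\sqrt{d'}$, with the sign taken coordinatewise and $\mathrm{sign}(0)=0$. The point $w^{(1)}:=(2,R\sigma,v^{(1)})$ has norm less than 3.

Each coordinate of $Y$ satisfies $\mathbb EY_h^2=1$ and $\mathbb EY_h^4\le3$. Hölder's inequality gives $\mathbb E|Y_h|\ge1/\sqrt3$, so

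$$\mathbb E\langle\theta,v^{(1)}\rangle\le-\rho\gamma/\sqrt3 .$$

We now bound the error of linearizing the table losses. Fix $\sigma,a,A,\zeta$. Between $w^{(0)}$ and $w^{(1)}$, the profile changes by

$$\pm\frac{\omega\rho}{d'}\sum_{h=1}^{d'}(Z_{a,A})_h\,\mathrm{sign}(Y_h).$$

The summands are independent and lie in $[-1,1]$. Their means vanish if $a\ne\sigma'$. Otherwise, by symmetry among the $2^m$ terms in (13), the means have absolute value $2^{-m/2}\mathbb E|Y_h|\le2^{-m/2}$. By Hoeffding's inequality, the change exceeds $\alpha R$ in absolute value with probability at most $2e^{-8K^2}$.

Outside this event, (12) shows that the linearization is exact. On this event its error is at most $\omega\rho$. The expected contribution to $f$ is therefore at most

$$\frac{\omega\rho}{16}\cdot2e^{-8K^2}\le\frac{\rho\gamma}{10},$$

where we used $c_mq\ge2^{-K}/4$. The regularizer increases by at most $\lambda\rho^2/2\le\rho\gamma/4$. Altogether,

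$$\mathbb E[f(w^*)-f(w^{(0)})]\le\Big(-\frac1{\sqrt3}+\frac1{10}+\frac14\Big)\rho\gamma\le-\frac{\rho\gamma}5. \tag{15}$$

**Step 5: what the messages reveal.** The relative entropy between signs with means $\kappa$ and $-\kappa$ is $\kappa\ln\frac{1+\kappa}{1-\kappa}\le3\kappa^2$. By Pinsker's inequality, strings of $T$ independent signs with these two means can be coupled to differ with probability at most $\kappa\sqrt{3T/2}\le1/(2K)$.

Draw such a coupled pair independently for each machine $i$ and key coordinate $l$. If the $t$-th example of machine $i$ is a key example with index $l$, let its sign be entry $t$ of the string with mean $\kappa\sigma_l$. Given $(\sigma,Z)$, this produces independent examples from $P$.

Let $\Omega$ consist of these pairs, the mixture components of all examples, their indices $l,a,A,\zeta$, and all randomness of the procedure. Then $\Omega$, $\sigma$ and $Z$ are independent. Let $J_i$ be the set of coordinates $l$ for which the two strings of machine $i$ differ. Given $\Omega$, the data of machine $i$ depend only on $Z$ and $(\sigma_l)_{l\in J_i}$.

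Let $\mathcal L$ be the list of the messages that each machine $i$ would send under each of the $2^{|J_i|}$ values of $(\sigma_l)_{l\in J_i}$. This list is a function of $(\Omega,Z)$. Its length is determined by $\Omega$ and has expectation

$$\sum_iB_i\,\mathbb E\,2^{|J_i|}\le B\Big(1+\frac1{2K}\Big)^K\le2B .$$

The output $\hat w=(\hat b,\hat u,\hat v)$ is a function of $(\Omega,\mathcal L,\sigma)$.

Let $\bar Z:=\mathbb E[Z\mid\Omega,\mathcal L]$. A sign with mean $z$ has entropy at most $\ln2-z^2/2$ nats. Subadditivity of entropy over the independent entries of $Z$ gives

$$\mathbb E\sum_{a,A}\|\bar Z_{a,A}\|^2\le2\,I(Z;\mathcal L\mid\Omega)\le4B .$$

The key is independent of $(\Omega,\mathcal L,Z)$. Therefore $\bar\theta:=\mathbb E[\theta\mid\Omega,\mathcal L,\sigma]$ is given by (13) with $\bar Z$ in place of $Z$. Averaging over $\sigma$, Parseval's identity and (10) give

$$\mathbb E\|\bar\theta\|^2=\frac{\gamma^2}{d'\,2^K}\,\mathbb E\sum_{a,A}\|\bar Z_{a,A}\|^2\le\frac{8n\gamma^2}{2^K}\le2^{-10}\gamma^2 .$$

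By (14),

$$\mathbb E[f(\hat w)-f(w^{(0)})]\ge\mathbb E\Big[\langle\bar\theta,\hat v\rangle+\frac\lambda2\|\hat v\|^2\Big].$$

If $\rho=\gamma/(2\lambda)$, the right side is at least $-\mathbb E\|\bar\theta\|^2/(2\lambda)\ge-2^{-10}\rho\gamma$. Otherwise $\rho=1$ and $\lambda<\gamma\le T^{-1/2}$, so $\mathcal W$ is the ball. The right side is then at least $-3\,\mathbb E\|\bar\theta\|\ge-3\gamma/32$.

In both cases it is at least $-\rho\gamma/10$. Combining this with (15) and (11),

$$\mathbb E[f(\hat w)-f(w^*)]\ge\frac{\rho\gamma}{10}\ge cK^{-13}\Psi .$$

Some fixed $(\sigma,Z)$ attains at least this average, and $K\le15+\log_2N$ by (10).

**Step 6: the statistical term.** Use the distribution of Step 2 with $K=1$ and with every table example replaced by $x=0$. Define $\kappa,\phi,R$ with $N$ in place of $T$.

The computation of Step 3 shows that both vectors $(0,\pm\phi/2,0)$ are subgradients at $w^{(0)}$. Hence

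$$f(w)-f(w^*)\ge\frac\phi2\,|u-R\sigma| .$$

As in Step 5, the full data sets for $\sigma=1$ and $\sigma=-1$ can be coupled to agree with probability at least $1/2$. Since $|u-R|+|u+R|\ge2R$, every procedure has average error at least $\phi R/4\ge c\Delta_N$. □

## D The Two Thresholds

We prove Corollary 1.

*Proof.* Checking the cases $\lambda\le m^{-1/2}$ and $\lambda>m^{-1/2}$ shows that $\psi(\Delta_m/\sqrt m)=\Delta_m$. Thus the function $n\mapsto\psi(\sqrt d\,\Delta_T/n)$ equals $\Delta_T$ at $n=\sqrt{dT}$, and equals $\Delta_N$ at $n=\sqrt{dN}\,\Delta_T/\Delta_N$.

This function and $n\mapsto\Delta_n$ are decreasing. So $\Psi=\Delta_T$ for $n\le n_0$, and $\Psi\le\Delta_N$ for $n\ge n_1$. Theorem 1 gives the first and third claims.

Both functions remain nonincreasing after multiplication by $\sqrt n$. For $n\le n_1$, each is therefore at least $\Delta_N\sqrt{n_1/n}$. Together with $\Delta_T\ge\sqrt M\,\Delta_N$, this gives the second claim. □
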